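# Bayes-optimal Link Prediction on Dense High-dimensional Geometric Graphs: Second-order GNNs versus Node Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Node labeling and higher-order message passing are the two main ways of making graph neural networks (GNNs) represent links. Xu and Zou [25] rank these methods by their worst-case distinguishing power, and suggest that path information is what link prediction needs. Distinguishing power, however, does not tell us how well a method can predict. We study this question on dense random geometric graphs. The $N$ nodes have Gaussian latent vectors of dimension proportional to $N$, links are thresholded inner products with optional Gaussian noise, and a known random set of pairs is held out. We determine the limiting Bayes risk exactly, and prove that second-order GNNs of constant width and depth $O(\log N)$ come arbitrarily close to it. When the links are noisy, we prove that every node-level network storing $o(N)$ bits per node, summed over its layers, stays a constant above the Bayes risk, whatever labels and update functions it uses. The proof also gives the limiting entropy of these graphs.

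## 1 Introduction

Message passing neural networks (MPNNs) compute one representation per node, and must be extended before they can describe a pair of nodes. *Node labeling* methods such as SEAL [27] and NBFNet [29] mark target nodes and rerun an MPNN. *Higher-order GNNs* [19, 1] keep a state for every tuple. *Heuristic-enhanced* models [5] add statistics such as common neighbor counts.

Xu and Zou [25] unify the first two classes as $i$-$j$-NLs, which use $i$ labels and order $j$. They show that labels and order are interchangeable for a most-expressive backbone, but not for an MPNN. Related hierarchies appear in [28, 23]. They also find that SLP, a simple model based on walk counts, competes with far more expressive models, and they suggest that it already captures the necessary features.

These hierarchies rest on specially constructed graphs. They leave open which level is needed to predict links as well as possible on a natural distribution. Latent space models [10] are the standard setting for this question, and they were used to justify path heuristics in low dimension [24]. Their geometry remains detectable up to dimension about $N^3$ [3], but inner products cannot be recovered consistently once the dimension is of order $N$ [18]. To our knowledge, the optimal prediction error in this proportional regime was not known.

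In this paper we treat this regime for dense graphs with Gaussian latent vectors and probit or threshold links. First, we give a formula for the limiting Bayes risk and show that second-order GNNs approach it. Higher orders therefore bring no further gain. Second, for noisy links, we show that a node-level network needs $\Omega(N)$ bits of state per node to approach this risk, with any number of labels. Third, we identify what is missing from such networks. The optimal predictor counts paths, but it first reweights every edge by the paths between that edge's own endpoints.

The closest earlier results concern matrix estimation. Spectral denoising is optimal for a rotationally invariant matrix under additive Gaussian noise [4, 16, 21]. For nonlinear entrywise observations, [16] gives a nonrigorous perturbation expansion. Exact formulas are known for Gaussian-like matrix measurements [17, 26], and [17] combines message passing with spectral denoising. Observations of single entries fall outside that setting.

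Our iteration follows orthogonal and vector approximate message passing [15, 22]. Its analysis uses diagram expansions [11, 12] and iterates the linearization of kernel matrices [6]. Proving optimality by integrating an algorithm's error follows [7]. The lower bound uses the distributed view of GNNs [14] and an inequality for estimating correlations [9]. For planted cliques, related gains from patterns of higher treewidth appear in [13].

## 2 Preliminary

### 2.1 Basic concepts

**Notations.** We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\mathrm{Ent}$ for the binary entropy. Logarithms are natural. Limits are taken as $N\to\infty$ with the model parameters fixed.

**Labels and order.** An $i$-$j$-$\mathrm{NL_{MP}}$ labels $i$ nodes and passes messages between $j$-tuples [25]. NBFNet has $(i,j)=(1,1)$, and SEAL has $(i,j)=(2,1)$. A *second-order GNN* is a $0$-$2$-$\mathrm{NL_{MP}}$. Its state $\boldsymbol h_{uv}$ initially records the input at $(u,v)$ and whether $u=v$. Each layer computes
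$$\boldsymbol h_{uv}\leftarrow \mathrm{Update}\Big(\boldsymbol h_{uv},\sum_w \mathrm{Message}(\boldsymbol h_{uw},\boldsymbol h_{wv})\Big).$$
We use real states and continuous functions. A layer can thus multiply matrices and apply functions to their entries.

### 2.2 Predicting links in a geometric graph

**Definition 1.** (Geometric graphs.) Fix $\alpha>0$, $\tau\in\mathbb R$, $\sigma\ge0$ and $t\in(0,1]$, and let $d/N\to\alpha$. Let $X\in\mathbb R^{N\times d}$ and $(Z_{uv})_{u<v}$ have independent standard Gaussian entries, with $Z_{vu}=Z_{uv}$. For $u\ne v$, put
$$S_{uv}=\frac{(XX^\top)_{uv}}{\sqrt d},\qquad A_{uv}=\mathbf 1[S_{uv}+\sigma Z_{uv}>\tau].$$
Each unordered pair is observed independently with probability $t$. The input is $O_{uv}=2A_{uv}-1$ for observed pairs, and $O_{uv}=0$ otherwise.

**Problem setup.** For $t<1$, we condition on $O_{12}=0$ and predict $A_{12}$ from $O$. The *risk* of a predicted probability is its expected cross-entropy. The *Bayes risk* $R_N(t)$ is the least risk of any predictor, without computational restrictions. Section 3 compares second-order GNNs with this benchmark, Section 4 treats node labeling, and Section 5 describes the optimal network.

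## 3 On the optimality of second-order GNNs

### 3.1 Two scalar equations

The answer has an entrywise ingredient and a spectral one. For $\nu\in(0,1]$ and a standard Gaussian $G$, define
$$\zeta_\nu=\frac{\sqrt{1-\nu}\,G-\tau}{\sqrt{\nu+\sigma^2}},\qquad \ell(\nu)=\mathbb E\,\mathrm{Ent}(\Phi(\zeta_\nu)),\qquad J(\nu)=\frac{\mathbb E\,\psi(\zeta_\nu)}{\nu+\sigma^2},$$
where $\psi=\phi^2/(\Phi(1-\Phi))$. Thus $\ell(\nu)$ is the risk when the inner product is known up to a Gaussian error of variance $\nu$. Define $\ell(0)$ by continuity.

For $\gamma>0$, let $\rho_\gamma$ be the probability density whose Cauchy transform $g(z)=\int\rho_\gamma(x)(z-x)^{-1}dx$ satisfies
$$z=\frac1g+g+\frac{\alpha}{b-g}-\frac{\alpha}{b},\qquad b=\sqrt{\alpha/\gamma}.\tag{1}$$
It is the free convolution of a centered Marchenko–Pastur law and the semicircle law. Put
$$D(\gamma)=\frac1\gamma\Big(1-\frac{4\pi^2}{3}\int\rho_\gamma(x)^3dx\Big).$$

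**Proposition 2.** *For all parameters in Definition 1, the equations*
$$D(\gamma)=\frac{\nu}{1+\gamma\nu},\qquad tJ(\nu)=\frac{\gamma}{1+\gamma\nu}$$
*have exactly one solution $(\gamma_*,\nu_*)\in(0,\infty)\times(0,1]$.*

### 3.2 The Bayes risk

**Theorem 3.** (Order two suffices.) *In the model of Definition 1, with any $\alpha>0$, $\tau\in\mathbb R$, $\sigma\ge0$ and $t\in(0,1)$:*

- *The Bayes risk $R_N(t)$ converges to $\ell(\nu_*)$.*
- *For every $\varepsilon>0$, there are second-order GNNs of width $O(1)$ and depth $O(\log N)$ whose risk is at most $\ell(\nu_*)+\varepsilon$ for all large $N$.*

The implied constants depend on $\varepsilon$ and the model parameters, and the weights also depend on $N$. One run predicts all held-out pairs with $O(N^3\log N)$ operations and $O(N^2)$ stored numbers. The benchmark includes every $i$-$j$-NL, even with a most-expressive backbone. Hence the hierarchy of orders, which is infinite in the worst case, stops at two for this task.

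**Corollary 4.** *For all parameters in Definition 1, including $t=1$,*
$$\frac{I(X;O)}{\binom N2}\longrightarrow\frac12\int_0^{\gamma_*}D+t\big(\ell(\nu_*)-\ell(0)\big)-\frac12\ln(1+\gamma_*\nu_*).$$

At $t=1$, adding $\ell(0)$ gives the entropy of the graph per pair. For $\sigma=\tau=0$, the graph is the usual spherical random geometric graph of density $1/2$. Proposition 2 is proved in Appendix A, and the other two statements in Appendix C.

## 4 Narrow node labeling networks miss the optimum

The lower bound allows arbitrary update functions and restricts only what the nodes store.

**Definition 5.** (Node-level networks.) In each layer, every node $w$ writes a bit string of prescribed length. The string is an arbitrary function of $w$, the target pair, the row $O_{w\cdot}$, shared random bits, and all strings from earlier layers. The prediction is an arbitrary function of all strings and the random bits. The *budget* is the maximum total number of bits written by a node.

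One run of an $i$-$1$-$\mathrm{NL_{MP}}$ with $L$ layers, width $c$ and $p$-bit states has budget $O(Lcp)$, for any number of labels. The definition also permits node identifiers, global readouts and attention between nodes. It includes finite-precision SLP, whose walk statistics are obtained by propagating from the source. Budgets add over repeated runs.

**Theorem 6.** *Fix $\alpha>0$, $\tau\in\mathbb R$, $\sigma>0$ and $t\in(0,1)$ in Definition 1. There is $\delta>0$ such that, for all large $N$, every node-level network with budget at most $\delta N$ has risk at least $\ell(\nu_*)+\delta$.*

The proof is in Appendix D. The order of the budget is optimal, since $2N$ bits let every node write its whole row.

**The cost of optimal prediction.** Xu and Zou observe that, within their hierarchy, saving space costs distinguishing power. Theorem 6 is a statistical counterpart. To predict even one link almost optimally, a node-level network must write $\Omega(N^2)$ bits, as many as there are pairs.

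## 5 How does the optimal network use paths?

Start from $M_0=0$ and $\nu_0=1$. The matrix $M_k$ estimates each inner product from the rest of the graph. Define
$$\gamma_k=\frac{tJ(\nu_k)}{1-t\nu_kJ(\nu_k)},\qquad \frac1{\nu_{k+1}}=\frac1{D(\gamma_k)}-\gamma_k.$$

**Step 1: Reweight the pairs.** For each off-diagonal entry, compute
$$\zeta=\frac{M_k-\tau}{\sqrt{\nu_k+\sigma^2}},\qquad Y_k=M_k+\frac{O\,\phi(\zeta)}{\Phi(O\zeta)\,tJ(\nu_k)\sqrt{\nu_k+\sigma^2}}.$$
Set the diagonal to zero.

**Step 2: Aggregate along paths.** Apply the matrix function $M_{k+1}=\sqrt N f_k(Y_k/\sqrt N)$, where
$$f_k(y)=\nu_{k+1}\left(\frac{y-2\gamma_k^{-1/2}\,\mathrm{Re}\,g(\sqrt{\gamma_k}\,y+\mathrm i0)}{D(\gamma_k)}-\gamma_ky\right)$$
and $g$ solves (1) with $\gamma=\gamma_k$. The network approximates this function by matrix products, that is, by weighted walk counts.

**Step 3: Predict.** After $k$ rounds, output $\Phi\big((M_k-\tau)/\sqrt{\nu_k+\sigma^2}\big)$.

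**Proposition 7.** *Under the assumptions of Theorem 3, $\nu_k$ decreases to $\nu_*$. For every fixed $k$ and $\varepsilon>0$, a second-order GNN of width $O(1)$ and depth $O(\log N)$ has risk within $\varepsilon$ of $\ell(\nu_k)$ for all large $N$.*

The proof is in Appendix B. The first round counts walks in the input, in the spirit of SLP. Later rounds weight each observation by how surprising it is, given the paths between its own endpoints. The proof of Theorem 6 shows that this reweighting matters even for edges disjoint from the target. Labeling the target does not make it cheap to compute.

## 6 Conclusion

On dense Gaussian geometric graphs of proportional dimension, second-order GNNs approach the Bayes risk. With noisy links, node-level networks of sublinear budget do not. Our construction specifies weights and does not analyze training. The lower bound does not cover $\sigma=0$ or pooling over $\Omega(N)$ labelings, and we have not estimated its constant. Sparse graphs are outside the scope of the proofs.

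## A Proof of Proposition 2

### A.1 The spectral function

Consider the Hilbert space whose orthonormal basis consists of all words in two letters $S,W$, including the empty word $\Omega$. Let $\mathsf c_P$ prepend the letter $P$, and put
$$\mathbf S=\mathsf c_S+\mathsf c_S^*+\alpha^{-1/2}\mathsf c_S\mathsf c_S^*,\qquad \mathbf W=\mathsf c_W+\mathsf c_W^*,\qquad \mathbf T=\sqrt\gamma\,\mathbf S+\mathbf W.$$

We use the following standard facts [20]. In the state $\mathrm{tr}=\langle\Omega,\cdot\,\Omega\rangle$, the operators $\mathbf S$ and $\mathbf W$ are free, with centered Marchenko–Pastur and semicircle laws. They give the limiting normalized traces of $(XX^\top-dI)/\sqrt{Nd}$ and an independent GOE matrix with off-diagonal variance $1/N$.

The law of $\mathbf T$ is $\rho_\gamma$. By [2], its transform $g$ extends continuously to the closed upper half-plane, with $|g|\le1$. Write $g=h-\mathrm ir$, so that $r=\pi\rho_\gamma$ on the real line. Let $\mathcal C$ be the closed span of the vectors $\mathbf T^k\Omega$, and let $\Pi$ be the projection of $S$ onto $\mathcal C$.

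**Lemma 8.**

(a) *In any vector of $\mathcal C$, the coefficient of a word depends only on its numbers $k,l$ of letters $S,W$. These coefficients satisfy*
$$c(k+1,l)=\sqrt\gamma\,c(k,l+1)+c(k+1,l+1)/b.$$

(b) *We have $\Pi=(\mathbf T-2h(\mathbf T))\Omega/\sqrt\gamma$ and $\|S-\Pi\|^2=D(\gamma)>0$.*

(c) *The vector $\Pi$ has $c(k,l)\ne0$ for some $l\ge1$ and $k+l\ge3$.*

*Proof.* (a) Put $a=\sqrt\gamma\,g/(1-g/b)$. Equation (1) reads $z-\sqrt\gamma\,a-g=1/g$. For large $|z|$, applying $z-\mathbf T$ to the vector with coefficients $a^kg^{l+1}$ therefore gives $\Omega$. These vectors span a dense subspace of $\mathcal C$. They satisfy the recurrence because $a=\sqrt\gamma\,g+ag/b$.

(b) The coefficient of $W$ in $(z-\mathbf T)^{-1}\Omega$ is $g^2$. By Stieltjes inversion, $W$ projects to $2h(\mathbf T)\Omega$. Cauchy's theorem gives $\int\mathrm{Im}\,g^3=0$, and hence
$$4\int h^2\rho_\gamma=\frac{4\pi^2}3\int\rho_\gamma^3.$$
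Both formulas now follow from $\sqrt\gamma\,S=\mathbf T\Omega-W$. The vector $S$ violates (a), so $D(\gamma)>0$.

(c) Suppose not. By (a), $\Pi$ is then supported on words of length at most two. The recurrence makes its top-length coefficients proportional to those of some $\mathbf T^j\Omega$. Subtracting and repeating shows that $h$ agrees with a polynomial on the support of $\rho_\gamma$.

With $x=z+\alpha/b$, equation (1) is
$$g^3-(x+b)g^2+(xb+1-\alpha)g-b=0.$$
Where $\rho_\gamma>0$, its roots are $g$, $\bar g$ and $x+b-2h$. Thus a polynomial in $x$ solves this cubic identically. It divides $b$, so it is a nonzero constant. The coefficient of $x$ forces this constant to be $b$. Substitution gives $\alpha b=0$, a contradiction. ∎

The next lemma is the known denoising formula [4, 16, 21]. We include a short proof.

**Lemma 9.** *Let $T=\sqrt\gamma(XX^\top-dI)/\sqrt{Nd}+W_N$, where $W_N$ is an independent GOE matrix as above. The minimum mean-square error of $S_{12}$ given $T$ tends to $D(\gamma)$.*

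*Proof.* The estimator in Lemma 8(b) gives the upper bound. Diagonal entries contribute negligibly, so for the lower bound it suffices to show
$$\limsup\mathbb E\,\mathrm{tr}\big(\mathbb E[W_N\mid T]^2\big)\le4\int h^2\rho_\gamma,$$
where the trace is normalized.

By orthogonal invariance, $\mathbb E[W_N\mid T]$ is diagonal in the eigenbasis of $T$. The expectation above is therefore at most $\mathbb E N^{-1}\sum_k(W_N)_{kk}^2$ in that basis. For $\eta>0$ and $G=(x+\mathrm i\eta-T)^{-1}$, this is at most
$$\frac\eta\pi\int\mathbb E\,\mathrm{tr}(W_NGW_NG^*)\,dx.\tag{2}$$
Indeed, (2) weights $(W_N)_{kl}^2$ by $4\eta^2/((y_k-y_l)^2+4\eta^2)$, where the $y_k$ are the eigenvalues.

In the free limit, semicircular integration by parts gives
$$\mathrm{tr}(\mathbf WG\mathbf WG^*)=|g|^2+2h\,\mathrm{tr}(\mathbf WGG^*)=|g|^2+4h^2r/\eta.$$
The operator norms have bounded moments, so dominated convergence applies. Thus (2) tends to $\pi^{-1}\int(\eta|g|^2+4h^2r)\,dx$. Let $\eta\downarrow0$. ∎

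**Lemma 10.** *Both $1/D(\gamma)-\gamma$ and $\gamma D(\gamma)$ are nondecreasing. Moreover, $D$ is continuous and $D(\gamma)\le1/(1+\gamma)$.*

*Proof.* Combining an estimate of error $e$ linearly with an independent Gaussian observation of precision $\delta$ gives error $(1/e+\delta)^{-1}$. By Lemma 9, this proves the first monotonicity and the bound. Continuity follows from the two monotonicities.

For the second monotonicity, translate $z$ to remove the term $-\alpha/b$ from (1). It suffices to show that $\int r(x+\mathrm i\eta)^3dx$ is nondecreasing in $b$ for each $\eta>0$. We have
$$\mathrm{Im}\,z(g)=r\big(|g|^{-2}-1-\alpha|b-g|^{-2}\big).$$
If $z(g_1)=z(g_2)$ with $g_1\ne g_2$, then
$$\frac1{g_1g_2}=1+\frac{\alpha}{(b-g_1)(b-g_2)}.$$
Cauchy–Schwarz rules this out when both points have $r>0$ and $\mathrm{Im}\,z>0$. Hence $g$ maps $\{\mathrm{Im}\,z>\eta\}$ bijectively onto $\mathcal D=\{g:r>0,\ \mathrm{Im}\,z(g)>\eta\}$.

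Implicit differentiation gives $\partial_bg=\alpha\,\partial_zg/(b-g)^2$. By Green's theorem,
$$\partial_b\int r^3dx=-3\alpha\,\mathrm{Im}\oint_{\partial\mathcal D}\frac{r^2\,dg}{(b-g)^2}=12\alpha\iint_{\mathcal D}\frac{r^2(b-h)}{|b-g|^4}\,dh\,dr.$$
The integrand is odd under reflection in the line $h=b$. Reflecting a point with $h>b$ preserves $r$ and $|b-g|$ and decreases $|g|$. So the negative part of $\mathcal D$ reflects into its positive part, and the integral is nonnegative. ∎

### A.2 The entrywise function

Let $s=m+\sqrt\nu\,G$, where $m\sim\mathcal N(0,1-\nu)$ is independent of $G$. Generate $O$ from $s$ as in Definition 1. With $\zeta=(m-\tau)/\sqrt{\nu+\sigma^2}$, the posterior mean and its error are
$$\hat s=m+\frac{\nu\,O\,\phi(\zeta)}{\Phi(O\zeta)\sqrt{\nu+\sigma^2}},\qquad e(\nu)=\nu\big(1-t\nu J(\nu)\big)>0.\tag{3}$$
Put $\Gamma(\nu)=1/e(\nu)-1/\nu=tJ(\nu)/(1-t\nu J(\nu))$.

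**Lemma 11.** *We have $\ell'=J/2$, and $\Gamma$ is nonincreasing. The function $\nu J(\nu)$ is strictly increasing and tends to zero as $\nu\downarrow0$.*

*Proof.* Let $m$ be a Brownian motion at time $1-\nu$. Then $\Phi(\zeta)$ is a martingale, and Itô's formula gives $\ell'=J/2$. An extra Gaussian observation of precision $\delta$ raises $1/\nu$ by $\delta$ and $1/e$ by at least $\delta$. This proves the claim about $\Gamma$. The limit at zero holds because $\psi$ is bounded and vanishes at infinity.

For strict increase, it suffices by Jensen's inequality that $\psi$ be strictly concave as a function of $p=\Phi(\zeta)$. Put $a_+=\zeta+\phi/p$ and $a_-=-\zeta+\phi/(1-p)$. Differentiation gives
$$\frac{d^2\psi}{dp^2}=\frac{2\big((1-p)a_+^2+pa_-^2-1\big)}{p(1-p)}.$$
Truncated Gaussians have positive variance, which gives $a_\pm^2<1\pm\zeta a_\pm$. Therefore
$$(1-p)a_+^2+pa_-^2-1<\zeta\Big(\zeta-\frac{\phi\,(2p-1)}{p(1-p)}\Big).$$
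The right side is even in $\zeta$. For $\zeta>0$, the function $\phi\,(2p-1)/\zeta-p(1-p)$ vanishes at infinity and has derivative $\phi\,\zeta^{-2}(2\zeta\phi-(2p-1))\le0$. It is thus nonnegative, and the right side is at most zero. ∎

### A.3 The fixed point

Appendix C needs an extra parameter $\lambda\ge0$. Proposition 2 is the case $\lambda=0$ of the next lemma.

**Lemma 12.** *The system*
$$\gamma=\Gamma(\nu),\qquad 1/\nu=1/D(\lambda+\gamma)-\gamma\tag{4}$$
*has a unique solution, which is continuous and monotone in each of $t$ and $\lambda$. The iteration*
$$\nu_0=\frac1{1+\lambda},\qquad \gamma_k=\Gamma(\nu_k),\qquad \frac1{\nu_{k+1}}=\frac1{D(\lambda+\gamma_k)}-\gamma_k$$
*converges to it, with $\nu_k$ nonincreasing.*

*Proof.* By Lemmas 10 and 11, the iteration preserves order and $\nu_1\le\nu_0$. Also, $\gamma D(\lambda+\gamma)$ is nondecreasing in $\gamma$. Hence
$$t\nu_kJ(\nu_k)=\frac{\gamma_k\nu_k}{1+\gamma_k\nu_k}\ge\gamma_kD(\lambda+\gamma_k)\ge\gamma_0D(\lambda+\gamma_0)>0.$$
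So $\nu_k$ has a positive limit, which solves (4).

Every solution satisfies $\gamma D(\lambda+\gamma)=t\nu J(\nu)$. Two solutions with $\gamma<\gamma'$ would have $\nu>\nu'$, contradicting the monotonicity of the two sides.

Increasing $t$ or $\lambda$ lowers every $\nu_k$ and raises every $\gamma_k$. The solution is therefore monotone. Its one-sided limits solve (4), so uniqueness gives continuity. ∎

## B Proof of Proposition 7

We also allow side observations $\sqrt\lambda\,S_{uv}+Z''_{uv}$ with independent standard Gaussian noise. We generate the observation mask by thresholding further independent Gaussians $Z'_{uv}$.

### B.1 Diagrams

A *diagram* is a finite multigraph with node vertices, coordinate vertices and two ordered roots, which are node vertices. An $X$-edge joins a node to a coordinate. A $Z$-, $Z'$- or $Z''$-edge joins two distinct nodes. No nonroot vertex is isolated.

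For $u\ne v$, define $z_F(u,v)$ by summing over injective assignments of the vertices to $[N]$ and $[d]$, with the roots sent to $u,v$. Each term is the product of the edge variables, where an edge of multiplicity $k$ contributes the monic Hermite polynomial of degree $k$. Include a factor $N^{-1/2}$ for each nonroot node and $d^{-1/2}$ for each coordinate. Set $z_F(u,u)=0$.

Nonisomorphic diagrams give orthogonal entries. The second moment of $z_F(1,2)$ tends to the number of root-preserving automorphisms of $F$, counting permutations of parallel edges. We call this number $\|F\|^2$.

The *components* of a diagram are its individual edges between the roots, and the connected pieces left after removing the roots, each with its attaching edges. Define letters and words recursively:

- The root–coordinate–root path $S$ and the three single noise edges are *letters*.
- A series composition of one or more letters is a *word*.
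- A parallel composition of at least two one-component words is a *letter*.

Every vertex of a word lies on a path between its roots. The only letter with an inner vertex separating the roots is $S$.

Let $\mathcal H$ be the Hilbert space with the words as an orthogonal basis. Write $\mathcal H=\mathcal G\oplus\mathcal E$. Here $\mathcal G$ is spanned by $S$ and the words of length at least two, and $\mathcal E$ by the other letters. We use two descriptions of this space.

1. Regard the one-component words as independent centered Gaussians of variance $\|F\|^2$, and their parallel compositions as Wick products. Then $\mathbb R\oplus\mathcal H$ is the $L^2$ space of these Gaussians [11]. Elements of $\mathcal G$ are jointly Gaussian and independent of the three noise edges.
2. Adjoin the empty word $\Omega$, with $z_\Omega=\sqrt N I$. The prepending operators of Appendix A then act on $\mathbb R\Omega\oplus\mathcal H$.

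Call a matrix *negligible* if its expected squared Frobenius norm is $o(N^2)$. Write $\approx$ for equality up to a negligible matrix, and $P^\top$ for the diagram with its roots exchanged.

**Lemma 13.**

(a) *For words $F,H$, the product $z_F(1,2)z_H(1,2)$ equals the evaluation of their product in the Gaussian space, up to $o(1)$ in $L^2$. These entries therefore converge jointly to their Gaussian-space counterparts, in distribution and in all moments.*

(b) *For a letter $P$ and a word $H=P_1\cdots P_k$,*
$$N^{-1/2}z_Pz_H\approx z_{PH}+\langle P^\top,P_1\rangle z_{P_2\cdots P_k}+\alpha^{-1/2}\mathbf 1[P=P_1=S]\,z_H.$$

(c) *Left multiplication by $N^{-1/2}z_P$ preserves negligibility among matrices that are polynomials of bounded degree, equivariant in the nodes and invariant in the coordinates.*

*Proof.* Expand a product according to which vertices of its factors receive equal values. The product formula for Hermite polynomials then cancels some pairs of coinciding edges. Suppose $j$ pairs of vertices are merged and $\iota$ nonroot vertices become isolated. Summing out the isolated vertices leaves a normalized diagram with coefficient $O(N^{(\iota-j)/2})$.

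(a) Only merged vertices can become isolated, so $\iota\le j$. Equality means that whole components cancel against isomorphic components. This is the product formula for Wick products. Gaussian hypercontractivity lets us iterate it, and the method of moments gives the convergence.

(b) Consider an entry $(u,v)$ with $u\ne v$, and let $w$ be the summation vertex. Call a merged pair *surviving* if it contains $u$ or $v$, or is not isolated. Then
$$\iota-j=\mathbf 1[w\text{ is isolated}]-\#\{\text{surviving pairs}\}.$$

Follow a path in $P$ from an isolated vertex to $u$, avoiding $w$ after the start. Consider its first vertex that is a root of the product or is not isolated. This vertex has lost an edge, so it belongs to a surviving pair. In particular $\iota\le j$, and this holds for any diagram $H$.

When $H$ is a word, there are two cases of equality.

- The vertex $w$ is not isolated and no pair survives. The path argument shows that nothing is merged. This gives $z_{PH}$.
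- The vertex $w$ is isolated and exactly one pair $(x,x')$ survives. Apply the path argument in both factors. It shows that $x$ separates $w$ from $u$, and $x'$ separates $w$ from $v$, where an endpoint counts as a separator. The two parts on the side of $w$ cancel isomorphically, and nothing else is merged.

In the second case, $x=u$ means that $P$ cancels the first letter of $H$. This gives the second term when $k\ge2$. Otherwise $P=P_1=S$ and their coordinate vertices are merged. This gives $z_H$ with coefficient $\sqrt{N/d}+o(1)$.

On the diagonal, apply (a) to $z_P(u,w)z_{H^\top}(u,w)$. Each nonconstant leading diagram has an edge at $w$, so its sum over $w$ has $L^2$ norm $O(\sqrt N)$. The diagonal entry is thus $\sqrt N(\langle P^\top,H\rangle+o(1))$ in $L^2$. This supplies the second term when $k=1$.

(c) The off-diagonal entries of such a matrix are combinations of finitely many diagrams with coefficients $o(1)$. Its diagonal entries are $o(\sqrt N)$ in $L^2$. For off-diagonal entries of the product, use $\iota\le j$ for the first part, and Hölder's inequality with hypercontractivity for the second. The diagonal entries of the product are $o(\sqrt N)$ by the triangle inequality. ∎

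### B.2 Nonlinear operations

For a sequence $M$ of random symmetric matrices and $y\in\mathbb R\Omega\oplus\mathcal H$, define
$$\mathrm{dist}(M,y)=\lim_{y'\to y}\ \limsup_N\ N^{-1}\big(\mathbb E\|M-z_{y'}\|_F^2\big)^{1/2},$$
where $y'$ ranges over finite combinations of words. The limit exists because evaluation is asymptotically isometric. All vectors below are invariant under exchanging the roots.

**Lemma 14.**

(a) *Let $m\in\mathcal G$. Let $\eta(S,Z,Z',Z'',m)$ have mean zero and linear growth. Suppose it is $L$-Lipschitz in $m$ and continuous outside a null set of its first four arguments. Applying it entrywise, with zero diagonal, gives*
$$\mathrm{dist}(\eta(M),\eta(m))\le L\,\mathrm{dist}(M,m).$$

(b) *Let $E\in\mathcal E$ and $\mathbf Y=\mathbf S+\mathsf c_E+\mathsf c_E^*$. For $L$-Lipschitz $f$,*
$$\mathrm{dist}\big(\sqrt Nf(Y/\sqrt N),f(\mathbf Y)\Omega\big)\le L\,\mathrm{dist}(Y,S+E).$$

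*Proof.* (a) Use the Lipschitz bound to replace $M$ by $z_{m'}$, for a finite $m'\in\mathcal G$ close to $m$. Approximate $\eta$ by a polynomial in the limiting Gaussian $L^2$ space. By Lemma 13(a), the approximation error converges to its Gaussian value, and the polynomial agrees asymptotically with its diagram expansion. Let both approximation errors tend to zero.

(b) On symmetric matrices, $f$ is $L$-Lipschitz for the Frobenius norm. We may therefore replace $Y$ by $z_{S+E'}$, for a finite $E'\in\mathcal E$ close to $E$. For polynomial $f$, the claim follows by iterating Lemma 13(b,c). Taking traces shows that the empirical spectral law converges with all moments to a compactly supported law. Polynomial approximation on this support gives the claim for Lipschitz $f$. Finally, $\mathsf c_{E'}\to\mathsf c_E$ in operator norm. ∎

### B.3 The iteration

Take $\nu_k,\gamma_k$ from Lemma 12, and put $1/\omega_k=1/\nu_k-\lambda$. Starting from $m_0=0$, we construct $m_k\in\mathcal G$ with
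$$\langle m_k,S\rangle=\|m_k\|^2=1-\omega_k.\tag{5}$$

**The entrywise step.** By (5), the law of $S$ given $m_k$ is $\mathcal N(m_k,\omega_k)$. The side observation reduces the variance to $\nu_k$. By (3), also observing $O$ gives a posterior mean $\hat s_k$ with error $e_k$, where
$$1/e_k=1/\omega_k+\lambda+\gamma_k.$$
Put
$$y_k=\frac{\hat s_k/e_k-m_k/\omega_k}{\lambda+\gamma_k},\qquad E_k=y_k-S.$$
Then
$$(\lambda+\gamma_k)E_k=\frac{\hat s_k-S}{e_k}-\frac{m_k-S}{\omega_k}.$$
The orthogonality of conditional expectations shows that $E_k$ is orthogonal to $1,S,m_k$, and that $\|E_k\|^2=1/(\lambda+\gamma_k)$.

Every element of $\mathcal G$ is a combination of $S$, $m_k$ and a Gaussian independent of $E_k$. Hence $E_k\in\mathcal E$. The function defining $y_k$ satisfies Lemma 14(a), because $\phi/\Phi$ is Lipschitz.

**The spectral step.** Apply Lemma 8 with parameter $\lambda+\gamma_k$ and letter $W=E_k/\|E_k\|$. Call the projection $\Pi_k$, and write $D_k=D(\lambda+\gamma_k)$. Put
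$$m_{k+1}=\omega_{k+1}\big(\Pi_k/D_k-(\lambda+\gamma_k)y_k\big).\tag{6}$$
We have
$$\langle\Pi_k,y_k\rangle=1,\qquad \langle\Pi_k,S\rangle=\|\Pi_k\|^2=1-D_k,\qquad \frac1{\omega_{k+1}}=\frac1{D_k}-\lambda-\gamma_k.$$
These identities give (5) for $k+1$ and $\langle m_{k+1},E_k\rangle=0$. The vector $m_{k+1}$ is a combination of words in $S,E_k$ and is orthogonal to $\Omega$. Hence it lies in $\mathcal G$. For $\lambda=0$, these are the two steps of Section 5.

**Lemma 15.** *For every $k$ and $\varepsilon>0$, there is an equivariant function $M$ of the observations with $\mathrm{dist}(M,m_k)\le\varepsilon$. For $\lambda=0$, it is computed by a second-order GNN of width $O(1)$ and depth $O(\log N)$.*

*Proof.* Induct on $k$. By Lemma 8(b), (6) is a continuous function of $\mathbf S+\mathsf c_{E_k}+\mathsf c_{E_k}^*$ applied to $\Omega$. Approximate this function on the spectrum, within $\varepsilon/2$, by a polynomial in $(1+y^2)^{-1}$ and $y(1+y^2)^{-1}$. This is possible by Stone–Weierstrass, and the approximation is bounded and Lipschitz. Now apply Lemma 14 and the induction hypothesis with a sufficiently small error.

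For the network, it remains to invert $I+Y^2/N$. The entries of $Y$ are polynomially bounded in $N$. Choose $c=N^{-O(1)}$ so that $U=I-c(I+Y^2/N)$ has spectrum in $[0,1-c]$. Then
$$c\prod_{j<L}\big(I+U^{2^j}\big)$$
approximates the inverse within $\exp(-c2^L)$ in operator norm. Taking $L=O(\log N)$ makes the error exponentially small. Only a constant number of matrices are stored. ∎

*Proof of Proposition 7.* Take $\lambda=0$. Lemma 12 gives the convergence of $\nu_k$. By equivariance, the approximation in Lemma 15 also holds in $L^2$ for the entry $(1,2)$. Conditioning on $O_{12}=0$ multiplies its error by at most $(1-t)^{-1/2}$.

Words in $\mathcal G$ have no edge between their roots, so their values are independent of $Z_{12}$ and the mask at $(1,2)$. The cross-entropy of the output has quadratic growth in $M_{12}$, and its derivative has linear growth. Lemma 13(a) and (5) therefore make the risk arbitrarily close to $\ell(\nu_k)$. ∎

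## C Proof of Theorem 3 and Corollary 4

We bound $I_N(t)=I(X;O)/\binom N2$ from both sides, using the same iteration.

**The potential.** At the solution of (4), define
$$\Psi(t,\lambda)=\frac12\int_0^{\lambda+\gamma}D+t\big(\ell(\nu)-\ell(0)\big)-\frac12\ln(1+\gamma\nu),\qquad e(t,\lambda)=D(\lambda+\gamma).$$
The expression for $\Psi$ is continuously differentiable. Its partial derivatives in $\gamma$ and $\nu$ vanish by (4) and Lemma 11. The solution is continuous and monotone in each parameter, so the chain rule for functions of bounded variation gives
$$\Psi(t,0)=\int_0^t\big(\ell(\nu_*(s))-\ell(0)\big)ds,\qquad \Psi(t,\lambda)-\Psi(t,0)=\frac12\int_0^\lambda e(t,l)\,dl.\tag{7}$$
For the first identity, note that $\nu_*$ stays bounded away from zero as $t\downarrow0$. Hence $\gamma_*\to0$ and $\Psi(t,0)\to0$.

As $\lambda\to\infty$, we have $\nu\le1/(1+\lambda)\to0$, and therefore
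$$\gamma D(\lambda+\gamma)=\frac{\gamma\nu}{1+\gamma\nu}=t\nu J(\nu)\to0.$$
Since $(\lambda+\gamma)D(\lambda+\gamma)\ge D(1)$, this gives $\gamma/\lambda\to0$. Using $D(x)\le1/x$, we obtain
$$\Psi(t,\lambda)-\frac12\int_0^\lambda D\longrightarrow0.\tag{8}$$

**The upper bound.** Differentiating the probabilities of the observation masks gives
$$I_N'(t)=R_N(t)-H(A_{12}\mid X).$$
The last term tends to $\ell(0)$. Proposition 7 gives $\limsup R_N(t)\le\ell(\nu_*(t))$ for $t<1$. Integrating and using (7), we get $\limsup I_N(t)\le\Psi(t,0)$ for $t\le1$.

**The lower bound.** Let $V_\lambda$ collect the side observations. Let $e_N(t,\lambda)$ be the minimum mean-square error of $S_{12}$ given $O$ and $V_\lambda$. The I-MMSE identity [8] says that the derivative of mutual information in the precision is half the total minimum mean-square error. Thus
$$I_N(t)\ge\frac{I(X;V_\lambda)-I(X;V_\lambda\mid O)}{\binom N2}=\frac12\int_0^\lambda\big(e_N(0,l)-e_N(t,l)\big)dl.$$
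Lemma 9 gives $\liminf e_N(0,l)\ge D(l)$, since observing the diagonal can only help. Lemmas 12 and 15, applied to the estimators $\hat s_k$, give $\limsup e_N(t,l)\le e(t,l)$. The integrands are bounded, so Fatou's lemma and (7) yield
$$\liminf I_N(t)\ge\frac12\int_0^\lambda D-\Psi(t,\lambda)+\Psi(t,0).$$
By (8), $I_N(t)\to\Psi(t,0)$. This is Corollary 4.

**The risk.** It follows that $\int_t^{t'}R_N\to\int_t^{t'}\ell(\nu_*(s))\,ds$ for $t<t'\le1$. The function $R_N$ is nonincreasing, and $\nu_*$ is continuous. Dividing by $t'-t$ and letting $t'\downarrow t$ gives $\liminf R_N(t)\ge\ell(\nu_*(t))$. Together with Proposition 7, this proves Theorem 3. ∎

## D Proof of Theorem 6

We construct a statistic that correlates with the Bayes predictor, but only weakly with any network of small budget. Throughout, $\lambda=0$ and $\sigma>0$.

### D.1 A communication inequality

The next lemma is an infinitesimal form of a bound in [9]. We prove it directly.

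**Lemma 16.** *Let $x,y$ be independent standard Gaussian vectors in $\mathbb R^n$. Suppose $|f|\le1$, and $f$ is constant on each part of a partition of $\mathbb R^n\times\mathbb R^n$ into at most $2^c$ measurable rectangles. Then, for every matrix $K$,*
$$\big|\mathbb E[f\,x^\top Ky]\big|\le\sqrt{2c}\,\|K\|_{\rm op}.$$

*Proof.* A matrix of norm at most one is a convex combination of orthogonal matrices. Rotating $y$ reduces the claim to $K=I$.

On a rectangle whose sides have probabilities $p,p'>0$, the vectors remain independent. Let their means be $\mu,\mu'$ and their covariances be $\Sigma,\Sigma'$. Gaussians maximize entropy at a given covariance, so
$$2\ln(1/p)\ge|\mu|^2+\mathrm{Tr}\,\Sigma-n-\ln\det\Sigma,$$
and likewise for $p'$. Also, $\mathrm{Tr}(\Sigma\Sigma')-n\ge\ln\det(\Sigma\Sigma')$.

Put $U=\mathrm{Tr}\big((xx^\top-I)(yy^\top-I)\big)$. Its conditional mean is at least
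$$\mathrm{Tr}\big((\Sigma-I)(\Sigma'-I)\big)-|\mu|^2-|\mu'|^2+\langle\mu,\mu'\rangle^2\ \ge\ \langle\mu,\mu'\rangle^2-2\ln\frac1{pp'}.$$
Since $\mathbb EU=0$, averaging gives $\mathbb E\langle\mu,\mu'\rangle^2\le2c\ln2$. Cauchy–Schwarz completes the proof. ∎

### D.2 A cycle in the Bayes predictor

Let $p_N^{\rm B}$ be the Bayes predictor. By Pinsker's inequality, every predictor $\hat p$ satisfies
$$\mathrm{risk}(\hat p)-R_N(t)\ge2\,\mathbb E(\hat p-p_N^{\rm B})^2.\tag{9}$$
Apply this to the networks of Proposition 7. By Theorem 3, the variables $\Phi((m_k-\tau)/\sqrt{\nu_k+\sigma^2})$ form a Cauchy sequence in the Gaussian space. The jointly Gaussian variables $m_k$ have bounded variance. They therefore converge in probability, and hence in $L^2$, to some $m_*\in\mathcal G$.

The same argument shows that $p_N^{\rm B}$ is approximated arbitrarily well in $L^2$, for large $N$, by evaluating finite truncations of
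$$p_*=\Phi(\zeta_*),\qquad \zeta_*=\frac{m_*-\tau}{\sqrt{\nu_*+\sigma^2}}.$$
By Gaussian integration by parts, the projection of $p_*$ onto $\mathcal G$ is a positive multiple of $m_*$.

Continuity of the entrywise step gives $E_k\to E_*$. The projections $\Pi_k$ converge to the corresponding $\Pi_*$. Indeed, a fixed polynomial approximating $\Pi_*$ has almost optimal error at every large $k$, because $D(\gamma_k)\to D(\gamma_*)$. By Pythagoras, it also approximates $\Pi_k$. Thus (6) holds in the limit.

Lemma 8(a,c) now gives a word in $S,E_*$, with $E_*$ in an interior position, whose coefficient in $m_*$ is nonzero. We make two substitutions in this word. From (3),
$$\mathbb E[ZE_*\mid S,m_*]=c\;\phi\Big(\frac{\tau-S}{\sigma}\Big)\frac{\phi(\zeta_*)}{\Phi(\zeta_*)(1-\Phi(\zeta_*))}\qquad\text{for a constant }c>0.\tag{10}$$

First, (10) has positive mean, so the letter $Z$ has a nonzero coefficient in $E_*$. Substituting it for every $E_*$ gives a word
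$$H=H_1ZH_2$$
with nonzero coefficient in $m_*$. Here $H_1,H_2$ are nonempty words in $S,Z$, so they are paths.

Second, put $m'=m_*-\langle m_*,S\rangle S$, which is nonzero. The function (10) is not a function of $S$ alone. Its Hermite expansion therefore has a nonzero term of some degree $l$ in $S$ and some degree $k\ge1$ in $m'$.

Let $P$ be the parallel composition of one $Z$-edge, $l$ copies of $S$ and $k$ copies of $H$. Since $\langle m',H\rangle\ne0$, the letter $P$ has a nonzero coefficient in $E_*$. Consequently,
$$F=H_1PH_2$$
has a nonzero coefficient in $m_*$, and hence in $p_*$.

### D.3 The separating statistic

Give each nonroot vertex of $F$ its own block of $\{3,\dots,N\}$ or $[d]$. Choose the blocks disjoint and of linear size, with the node blocks equally large. Let $\Lambda$ consist of the terms of $z_F(1,2)$ in which every vertex lies in its block.

The diagram $F$ has no repeated edges, so these terms are orthogonal monomials. They form a constant fraction of all terms. Thus $\mathbb E\Lambda^2=O(1)$, $\Lambda$ is orthogonal to all other diagrams, and $\mathbb E[\Lambda z_F(1,2)]$ is bounded away from zero. By Appendix D.2, there is $c_0>0$ such that, for large $N$,
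$$\big|\mathbb E[\Lambda p_N^{\rm B}]\big|\ge3c_0.\tag{11}$$

Let $U,U'$ be the blocks at the ends of $P$. Let $V,V'$ be the blocks at the displayed $Z$-edge in one copy of $H$ inside $P$. These four blocks are disjoint, and
$$\Lambda=N^{-2}\sum_{u\in U,\ u'\in U'}\ \sum_{v\in V,\ v'\in V'}Q_{uu'}\,Z_{uu'}\,C_{uv}\,Z_{vv'}\,C'_{v'u'}.$$
Here $C,C'$ evaluate the paths $H_1,H_2$ in that copy, and $Q$ collects the remaining factors. The five arrays are independent, and their entries have bounded fourth moments. The matrices $C,C'$ are normalized products of independent Gaussian matrices. Their expected operator norms are therefore $O(\sqrt N)$.

Replace the entries of $Q$ exceeding $L$ in absolute value by zero. The summands are orthogonal, so this changes $\Lambda$ by $O(1/L)$ in $L^2$. Fix $L$ so that the change is at most $c_0$. The resulting statistic is $x^\top Ky$, where $x=Z_{U\times U'}$, $y=Z_{V\times V'}$, and
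$$\mathbb E\|K\|_{\rm op}\le LN^{-2}\,\mathbb E\|C\|_{\rm op}\,\mathbb E\|C'\|_{\rm op}=O(L/N).$$

Now take a node-level network with budget $\delta N$ and prediction $\hat p$. Condition on all randomness except $x$ and $y$. The input rows of the nodes in $U\cup U'$ depend only on $x$, and all other rows depend only on $y$. The strings written by the nodes therefore form a two-party protocol with at most $\delta N^2$ bits. Its transcripts partition the values of $(x,y)$ into rectangles, so Lemma 16 gives
$$\big|\mathbb E[\Lambda\hat p]\big|\le c_0+O(L\sqrt\delta).$$

For small enough $\delta$, this is at most $2c_0$. By (11) and Cauchy–Schwarz,
$$\mathbb E(\hat p-p_N^{\rm B})^2\ge c_0^2/\mathbb E\Lambda^2.$$
By (9), the excess risk is bounded below by a positive constant, uniformly over these networks. Since $R_N(t)\to\ell(\nu_*)$, decreasing $\delta$ if necessary proves Theorem 6. ∎
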